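# Structured Nuclear Norm Matrix Completion: The Limits of Row and Column Scaling

Claude

*Autonomous unpublished manuscript*

**Keywords:** exact recovery | lower bounds | matrix completion | structured matrices | weighted nuclear norm

## ABSTRACT

Invertible left and right weights preserve the rank of a matrix, but they can turn an inexact nuclear norm relaxation into an exact one. For affine structures, scaling one block of columns is known to suffice when the minimal rank completion is unique and its column space is spanned by fully known columns. We show that, for real matrices, two obstructions appear without the second assumption. First, we construct a stably solvable rank-one completion problem of size $(d+2)\times(d+2)$, with a small parameter $\delta$, for which the least condition number of weights that recover an explicit bounded family of matrices is of order $\delta^{-2^{d-1}}$. For a fixed small $\delta$, the lower bound is doubly exponential in $d$, even if dense weights and a small constant entrywise error are allowed. For diagonal weights, it already holds for the all-ones matrix. Second, for unstructured completion, a data-independent family of weights can recover almost every rank-$r$ matrix in the limit if and only if the pattern can be filled one row or column at a time from a known $r\times r$ block. For every $r\ge2$, this excludes some uniquely completable patterns.

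## 1 | Introduction

Low-rank matrix completion asks for the matrix of smallest rank that agrees with given data. The usual convex relaxation replaces the rank by the nuclear norm. It is exact with high probability for incoherent matrices with enough randomly located entries [1]. For structured matrices with a fixed pattern of missing values, it can fail even in rank one [2, 3].

Usevich, Gillard, Dreesen, and Markovsky [4] showed that a simple modification restores exact recovery. Suppose that the minimal rank completion is unique and that a block of fully known columns spans its column space. Then it is enough to multiply the other columns by a small number $\varepsilon$. The result holds for every affine structure and needs no incoherence. Since uniqueness is the only one of these assumptions that is clearly necessary, one may hope to remove the others by using several scales, by scaling rows too, or by using dense weights.

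In this paper, we prove two limits on all such extensions. The first concerns the size of the weights. We give a uniquely solvable rank-one problem on which diagonal scaling succeeds, but only with a condition number that is doubly exponential in the size of the matrix. In a $13\times13$ instance, every diagonal scaling that recovers the all-ones matrix has condition number at least $2^{1024}$. If one pair of weights must serve a whole bounded family of matrices, then dense weights and approximate recovery do not remove the doubly exponential growth.

The second limit concerns the existence of weights. For unstructured real matrices, we determine exactly which patterns admit a guarantee of the type proved in [4] for almost every rank-$r$ matrix. They are the patterns that can be filled by alternately completing rows and columns from a known block. On any other pattern, the probability of failure is bounded away from zero uniformly over all fixed weights.

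Section 2 sets up the problem and introduces a running example. Section 3 states the results and relates them to earlier work. Section 4 outlines the proofs, which are given in Section 5. Section 6 contains examples, and Section 7 concludes.

## 2 | Weighted Completion of Affine Structured Matrices

### 2.1 | Structured Matrices

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry, $\dagger$ for the pseudoinverse, and $\operatorname{cond}(P)=\|P\|\|P^{-1}\|$.

An affine structure is a map $\mathcal S(p)=S_0+\sum_{k=1}^{n+m}p_kS_k\in\mathbb R^{L\times K}$. The first $n$ parameters are known and the last $m$ are missing. The completions of the data of $X=\mathcal S(p)$ form the affine space $X+\mathcal N$, where
$$\mathcal N=\operatorname{span}\{S_{n+1},\dots,S_{n+m}\}.$$
In unstructured completion, $\mathcal N$ consists of the matrices that vanish on a pattern $\Omega$ of known positions.

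**Example 2.1** (running example). Let $d\ge3$ and $0<\delta\le1$. Label the rows of a $(d+2)\times(d+2)$ matrix by $*,0,1,\dots,d$ and its columns by $0,1,\dots,d+1$. The known parameters are $X_{*0}$, $X_{*1}$, and
$$
\begin{aligned}
a_k&=X_{k0}-X_{0k}, &&1\le k\le d,\\
b_k&=4X_{*,k+1}+X_{k1}-X_{1k}, &&1\le k\le d,\\
c&=(1+\delta)X_{00}-X_{0,d+1}+X_{23}-X_{32}.
\end{aligned}\tag{1}
$$
These $2d+3$ linear forms involve disjoint sets of entries. Extending them to a basis of linear forms defines a structure for which $\mathcal N$ is their common kernel. We wish to recover the matrices in
$$\mathcal X=\{xy^{\mathrm T}:\ x_*=y_0=1,\ \|x\|_\infty\le1,\ \|y\|_\infty\le1\}.$$

### 2.2 | Rank Minimization

The completion problem is
$$\min\ \operatorname{rank}\widehat X\quad\text{subject to}\quad \widehat X\in X+\mathcal N.\tag{RMIN}$$

**Example 2.2** (Example 2.1, continued). Let $X\in\mathcal X$. Every completion of rank at most one can be written as $xy^{\mathrm T}$ with $x_*=y_0=1$. Substitution in (1) gives $y_1=X_{*1}$ and
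$$
y_{k+1}=\frac{b_k-a_ky_1+a_1y_k}{4},\qquad
x_0=\frac{c-a_2y_3+a_3y_2}{1+\delta-y_{d+1}},\qquad
x_k=a_k+x_0y_k. \tag{2}
$$
Thus $X$ is the unique solution of (RMIN), and its factors are found in $O(d)$ operations.

The sensitivity of this solution does not grow with $d$. The following lemma is proved in Appendix A.

**Lemma 2.3.** *If the known parameters of $X,X'\in\mathcal X$ differ by at most $e$, then $\|X-X'\|_\infty\le25e/\delta$.*

### 2.3 | The Weighted Nuclear Norm Relaxation

*Weights* are invertible matrices $P\in\mathbb R^{L\times L}$ and $Q\in\mathbb R^{K\times K}$. They define the relaxation
$$\min\ \|P\widehat XQ^{\mathrm T}\|_*\quad\text{subject to}\quad \widehat X\in X+\mathcal N.\tag{WNN}$$
We call $X$ *optimal* if it is a minimizer of (WNN), and *recovered* if it is the only minimizer.

## 3 | Limits of Scaling for Nuclear Norm Completion

### 3.1 | Block-Column Scaling

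The weights used in [4] are $P=I$ and $Q=\operatorname{diag}(I_{K-\kappa},\varepsilon I_\kappa)$. Theorem 3.3 of that paper assumes that $X$ is the unique solution of (RMIN), that its first $K-\kappa$ columns are known, and that these columns have the same rank as $X$. It concludes that $X$ is recovered for all $0<\varepsilon<\varepsilon_0(X)$. The threshold depends on the data, while the family of weights does not. We ask when other families give this guarantee, and how ill-conditioned they must be.

#### 3.1.1 | Related Work

Block scaling was proposed heuristically in [5], and damping conditions for Hankel matrices were studied in [2, 3]. In unstructured completion, diagonal weights are used to compensate for nonuniform random sampling [6, 7]. The lower bounds in [6, 7] concern the information contained in the samples. Ours apply to problems whose solution is determined by the data.

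Cosse and Demanet [8] showed that the unweighted nuclear norm can fail on uniquely solvable rank-one problems, while a higher-order semidefinite relaxation succeeds. Cosse [9] treats certain patterns of higher rank by such relaxations. Filling a matrix one row or column at a time is a known algorithm [10], and it underlies the positive half of Theorem 3.3 below. The substance of that theorem is its converse half, for which we know of no precedent.

Repeated squaring is the mechanism in Khachiyan's semidefinite program with doubly exponentially large solutions; see [11], and [12] for sum-of-squares certificates. We borrow that mechanism. In our setting the solution has bounded entries, and the growth is forced on an objective function that the user is free to choose.

### 3.2 | The Main Results

**Theorem 3.1.** *Consider Example 2.1, and let $D=2^{d-1}$.*

*(a) There are diagonal weights that recover every $X\in\mathcal X$ and satisfy*
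$$\operatorname{cond}(P),\ \operatorname{cond}(Q)\le(10^4d^2/\delta)^{D}.$$

*(b) If $P,Q$ are diagonal and the all-ones matrix is optimal, then*
$$\operatorname{cond}(P)\ge(16\delta)^{-D}.$$

*(c) Let $P,Q$ be arbitrary weights and let $\eta\ge0$. If, for every $X\in\mathcal X$, some minimizer $\widehat X$ of (WNN) satisfies $\|\widehat X-X\|_\infty\le\eta$, then*
$$\operatorname{cond}(P)\ge\big(10^9(\delta+\eta)\big)^{-D}.$$

The second result concerns unstructured matrices. A *line* is a row or a column.

**Definition 3.2.** A pattern $\Omega$ is *$r$-sequential* if its lines can be ordered as follows. The first $2r$ lines are $r$ rows and $r$ columns whose $r^2$ intersections are known. Each later line has at least $r$ known intersections with earlier lines.

**Theorem 3.3.** *Consider unstructured completion with pattern $\Omega$, and let $1\le r\le\min(L,K)$. Let $X=UV^{\mathrm T}$, where $U\in\mathbb R^{L\times r}$ and $V\in\mathbb R^{K\times r}$ have independent standard Gaussian entries.*

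*(a) Suppose that $\Omega$ is $r$-sequential. Give weight $1$ to the first $2r$ lines and weight $\varepsilon^t$ to the $t$-th line after them. Almost surely, there is $\varepsilon_0(X)>0$ such that $X$ is recovered for all $0<\varepsilon<\varepsilon_0(X)$.*

*(b) Suppose that $\Omega$ is not $r$-sequential. There is $\pi_0=\pi_0(L,K,r)>0$ such that, for all fixed weights $P,Q$,*
$$\Pr(X\text{ is not optimal})\ge\pi_0 .$$

*Consequently, a data-independent family $(P_\varepsilon,Q_\varepsilon)$ that recovers almost every rank-$r$ matrix for all sufficiently small $\varepsilon$ exists if and only if $\Omega$ is $r$-sequential.*

### 3.3 | Discussion of the Results

**Remark 3.4.** For fixed $d$ and $\delta\to0$, the least value of $\max\{\operatorname{cond}(P),\operatorname{cond}(Q)\}$ that recovers $\mathcal X$ is of exact order $\delta^{-D}$. For $\delta=\eta=10^{-10}$, part (c) of Theorem 3.1 gives $\operatorname{cond}(P)\ge5^{2^{d-1}}$ for every $d\ge3$. The numerical constants have not been optimized.

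**Remark 3.5.** Theorem 3.1(b) allows diagonal weights to be chosen with knowledge of the solution. Theorems 3.1(c) and 3.3(b) allow dense weights, but fix them before the data are seen. They do not cover dense weights adapted to the data, as in iterative reweighting. The constant $\pi_0$ is uniform in the weights, but not in the dimensions.

## 4 | Roadmap for the Proofs

### 4.1 | Optimality Conditions

Let $T=PXQ^{\mathrm T}$. Its polar factor $B$ is obtained by replacing its nonzero singular values by ones. Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto its left and right nullspaces. The subgradients of the nuclear norm at $T$ are the matrices $G=B+\Pi_1M\Pi_2$ with $\|M\|\le1$ [13]. This gives the following standard conditions.

**Lemma 4.1.** *The matrix $X$ is optimal if and only if some subgradient $G$ satisfies $Y:=P^{\mathrm T}GQ\in\mathcal N^\perp$. In that case,*
$$|\langle B,PZQ^{\mathrm T}\rangle|\le\|\Pi_1PZQ^{\mathrm T}\Pi_2\|_*\qquad\text{for all }Z\in\mathcal N.\tag{3}$$
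*Conversely, if (3) holds strictly for every nonzero $Z\in\mathcal N$, then $X$ is recovered.*

We call $Y$ a *dual certificate*. For $X=xy^{\mathrm T}$ and $\lambda=\|Px\|/\|Qy\|$, it satisfies
$$
Y^{\mathrm T}x=\lambda Q^{\mathrm T}Qy,\qquad Yy=\lambda^{-1}P^{\mathrm T}Px,\qquad |Y_{ij}|\le\|Pe_i\|\,\|Qe_j\|.\tag{4}
$$

We also need a quantitative form of the monotonicity of subgradients. Write $|T|=(T^{\mathrm T}T)^{1/2}$.

**Lemma 4.2.** *If $T,T'$ have the same row space and polar factors $B,B'$, then*
$$\langle B'-B,T'-T\rangle\ge\tfrac12\big\|(B-B')|T|^{1/2}\big\|_F^2 .$$

*Proof.* We have $\langle B'-B,T'\rangle=\|T'\|_*-\langle B,T'\rangle\ge0$. Both $B^{\mathrm T}B$ and $B'^{\mathrm T}B'$ equal the projector onto the common row space. Since $T=B|T|$,
$$\langle B-B',T\rangle=\operatorname{tr}|T|-\operatorname{tr}(B'^{\mathrm T}B|T|)=\tfrac12\big\|(B-B')|T|^{1/2}\big\|_F^2 .$$
Add the two relations. □

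### 4.2 | Sketch of the Proofs

1. In Example 2.1, the form $c$ forces the last column to be weighted about $1/\delta$ times more heavily than rows $0,1,2$.
2. Each form $b_k$ with $k\ge2$ forces this ratio to be squared on passing from column $k+1$ to column $k$.
3. For dense weights, the same inequalities follow from two test matrices chosen according to $P$ and $Q$. A fixed-point argument shows that approximate recovery of $\mathcal X$ makes both test matrices exactly optimal.
4. For Theorem 3.3(b), the weights single out an $r\times r$ block. If the pattern cannot be filled from that block, we find volume-preserving perturbations such that a matrix and its perturbations cannot all be optimal.

## 5 | Proofs of the Main Results

### 5.1 | Dual Certificates for the Running Example

In Sections 5.1–5.3, put
$$\alpha_i=\|Pe_i\|,\qquad\beta_j=\|Qe_j\|,\qquad\gamma=\max(\alpha_0,\alpha_1,\alpha_2).$$

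**Lemma 5.1.** *If $xy^{\mathrm T}\in\mathcal X$ is optimal and $\lambda=\|Px\|/\|Qy\|$, then*
$$\lambda|\langle Qy,Qe_{k+1}\rangle|\le4\gamma\beta_k+3\gamma\beta_{k+1}\qquad(2\le k\le d),\tag{5}$$
$$\lambda|\langle Qy,Qe_{d+1}\rangle|\le\gamma(4\beta_d+\beta_3),\tag{6}$$
$$\lambda^{-1}\Big|\sum_{k=0}^dy_k\langle Px,Pe_k\rangle\Big|\le(1+\delta-y_{d+1})\,\gamma\beta_{d+1}.\tag{7}$$

*Proof.* A dual certificate $Y$ is a linear combination of the known forms. Let $\nu$ be the coefficient of $c$. From (1) we read off the following facts.

- $Y_{*,k+1}=-4Y_{1k}$ for $2\le k\le d$.
- Each column $j\ge3$ is supported on rows $*,0,1,2$. Column $d+1$ is supported on rows $*,0$, and $Y_{0,d+1}=-\nu=-Y_{23}$.
- The block $(Y_{ij})_{0\le i,j\le d}$ is a skew-symmetric matrix plus $(1+\delta)\nu e_0e_0^{\mathrm T}$.

It follows that
$$(Y^{\mathrm T}x)_{k+1}=-4Y_{1k}+\sum_{i=0}^2x_iY_{i,k+1},\qquad (Y^{\mathrm T}x)_{d+1}=-4Y_{1d}-x_0Y_{23},$$
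$$\sum_{k=0}^dy_k(Yy)_k=-(1+\delta-y_{d+1})Y_{0,d+1}.$$
Applying (4) to these three identities gives (5)–(7). □

**Lemma 5.2.** *Suppose that*
$$\beta_{k+1}^2\le8\gamma\beta_k+6\gamma\beta_{k+1}\qquad(2\le k\le d),\tag{8}$$
*and that $\beta_{d+1}\ge16\gamma t$ for some $t\ge1$. Then $\beta_2\ge16\gamma t^{D}$.*

*Proof.* With $t_k=\beta_k/(16\gamma)$, inequality (8) reads $t_k\ge2t_{k+1}^2-\frac34t_{k+1}$. The right side is at least $t_{k+1}^2$ when $t_{k+1}\ge1$. Apply this $d-1$ times. □

### 5.2 | From Approximate Recovery to Optimality

Multiplying a weight by a scalar changes neither the minimizers nor the condition number. We normalize arbitrary weights so that
$$\max\{\|Px\|:\ x_*=1,\ |x_k|\le\tfrac12\text{ for }k\ne*\}=1,$$
$$\max\{\|Qy\|:\ y_0=1,\ |y_k|\le\tfrac12\text{ for }k\ne0\}=1.$$
By convexity, these maxima are attained at vertices $x^\circ$ and $y^\circ$. Changing the sign of a free coordinate of a vertex adds $\pm e_k$ and cannot increase the norm. Expanding the squared norm gives
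$$|\langle Px^\circ,Pe_k\rangle|\ge\tfrac12\alpha_k^2\quad(k\ne*),\qquad|\langle Qy^\circ,Qe_k\rangle|\ge\tfrac12\beta_k^2\quad(k\ne0).\tag{9}$$
The convex hull of either box and its negative contains the cube $\|z\|_\infty\le\frac12$. Therefore
$$\|Pz\|,\ \|Qz\|\le2\|z\|_\infty,\qquad \|P^{\mathrm T}z\|_1,\ \|Q^{\mathrm T}z\|_1\le2\|z\|,\tag{10}$$
where the second pair of bounds follows by duality.

**Lemma 5.3.** *Assume the hypothesis of Theorem 3.1(c) with $\eta\le10^{-9}$, and put $\rho=2000\eta$. Let $y_0=1$, let $|y_k|\le1-\rho$ for $k\ge1$, and let $\|Qy\|\ge1/100$. Then $x^\circ y^{\mathrm T}$ is optimal.*

*Proof.* Let $\mathcal D$ be the compact convex set of triples $(\xi,\zeta,E)$ with
$$\xi_*=\zeta_0=0,\qquad\|\xi\|_\infty,\|\zeta\|_\infty\le\rho,\qquad E\in\mathcal N,\qquad\|E\|_\infty\le\eta .$$
For such a triple, set $x'=x^\circ+\xi$, $y'=y+\zeta$, and $\widehat X=x'y'^{\mathrm T}+E$. Then $x'y'^{\mathrm T}\in\mathcal X$. By (10),
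$$\|Px'\|\,\|Qy'\|\ge(1-2\rho)(0.01-2\rho)>0.009,\qquad\|PEQ^{\mathrm T}\|\le4\eta .$$
Hence the singular values of $P\widehat XQ^{\mathrm T}$ satisfy $\sigma_1>0.009-4\eta>4\eta\ge\sigma_2$.

Let $u,v$ be the leading unit singular vectors, and put $g=P^{\mathrm T}u$ and $h=Q^{\mathrm T}v$. Then $\|g\|_1,\|h\|_1\le2$, and
$$(g^{\mathrm T}x')(h^{\mathrm T}y')=\sigma_1-g^{\mathrm T}Eh\ge0.008 .$$
Each factor has absolute value at most $2$, so each has absolute value at least $1/250$. Thus $\widehat Xh=(h^{\mathrm T}y')(x'+z)$ with $\|z\|_\infty\le500\eta$.

Let $\hat x$ be the multiple of $\widehat Xh$ with $\hat x_*=1$. Then
$$\|\hat x-x'\|_\infty=\frac{\|z-z_*x'\|_\infty}{|1+z_*|}\le\rho .$$
Likewise, the multiple $\hat y$ of $\widehat X^{\mathrm T}g$ with $\hat y_0=1$ satisfies $\|\hat y-y'\|_\infty\le\rho$. The vectors $P\hat x$ and $Q\hat y$ are nonzero multiples of $u$ and $v$. Since $\sigma_1$ is simple, $\hat x$ and $\hat y$ are continuous functions on $\mathcal D$.

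Map $(\xi,\zeta,E)$ to the set of all $(x'-\hat x,\ y'-\hat y,\ E')\in\mathcal D$ for which $x'y'^{\mathrm T}+E'$ minimizes (WNN) with the data of $x'y'^{\mathrm T}$. This set is convex, and it is nonempty by hypothesis. The graph of the map is closed. By Kakutani's theorem [14], such a map of a compact convex set has a fixed point.

At a fixed point, $\hat x=x^\circ$, $\hat y=y$, and $\widehat X$ is optimal. The subgradient $G$ supplied by Lemma 4.1 satisfies $\|G\|\le1$, $Gv=u$, and $G^{\mathrm T}u=v$. Since $Px^\circ(Qy)^{\mathrm T}$ is a nonzero multiple of $uv^{\mathrm T}$, one of $\pm G$ is a subgradient at that matrix. Lemma 4.1 finishes the proof. □

### 5.3 | The Proof of the First Theorem

*Proof of Theorem 3.1(b).* The claim is trivial for $\delta>1/16$, so assume $\delta\le1/16$. Let $x,y$ be all-ones vectors, and normalize $\|Px\|=\|Qy\|=1$. Then all $\alpha_i,\beta_j$ are at most $1$.

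Since the weights are diagonal, (5) implies (8), and (7) gives
$$\gamma^2\le\sum_{k=0}^d\alpha_k^2\le\delta\gamma\beta_{d+1}\le\delta .$$
Hence $\beta_{d+1}\ge\gamma/\delta$ and $\alpha_*\ge1/2$. Lemma 5.2 yields $1\ge\beta_2\ge16\gamma(16\delta)^{-D}$. The claim follows from $\operatorname{cond}(P)\ge\alpha_*/\gamma$. □

*Proof of Theorem 3.1(c).* We may assume $\delta+\eta\le10^{-9}$, and we use the normalization of Section 5.2. By Lemma 5.3, $x^\circ y^{\circ\mathrm T}$ is optimal, with $\lambda=1$. Inequalities (5) and (9) give (8).

We seek a second test vector in
$$\Phi=\{y:\ y_0=1,\ |y_k|\le\tfrac12\ (1\le k\le d),\ y_{d+1}=1-\rho\}.$$
Let $q=\max_\Phi\|Qy\|$. For $1\le k\le d$, the vector $e_k$ is a difference of two points of $\Phi$, so $\beta_k\le2q$. Since $\gamma\le2$ by (10), inequality (6) gives $|\langle Qy^\circ,Qe_{d+1}\rangle|\le20q$. Write $y^\circ=\bar y+\theta e_{d+1}$ with $\bar y\in\Phi$ and $|\theta|\le3/2$. Then
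$$1=\langle Qy^\circ,Q\bar y\rangle+\theta\langle Qy^\circ,Qe_{d+1}\rangle\le31q .$$

Next, let $\ell(y)=\sum_{k=0}^dy_k\langle Px^\circ,Pe_k\rangle$. Choosing the signs of $y_1,\dots,y_d$ and using (9) shows that $\max_\Phi|\ell|\ge\gamma^2/4$.

Some point of $\Phi$ attains at least a third of the maximum of both $\|Qy\|$ and $|\ell(y)|$. Indeed, if neither of the two maximizers does, then their midpoint does, by the triangle inequality. This point satisfies $\|Qy\|\ge1/100$ and $|\ell(y)|\ge\gamma^2/12$. By Lemma 5.3, $x^\circ y^{\mathrm T}$ is optimal, so (7) gives
$$\gamma^2/1200\le(\delta+2000\eta)\gamma\beta_{d+1}.$$

Therefore $\beta_{d+1}\ge16\gamma t$ with $t=10^{-8}/(\delta+\eta)\ge1$. By (10) and Lemma 5.2, $2\ge\beta_2\ge16\gamma t^D$. Finally, $\sigma_{\min}(P)\le\gamma$ and $\|P\|\ge1/\|x^\circ\|\ge(d+2)^{-1/2}$. Thus
$$\operatorname{cond}(P)\ge t^D/\sqrt{d+2}\ge(t/10)^D.\qquad□$$

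*Proof of Theorem 3.1(a).* Put $A=100d$, $\varepsilon=\delta/A^2$, and $\gamma=\varepsilon^D$. Take $P=\operatorname{diag}(1,\gamma,\dots,\gamma)$ and $Q=\operatorname{diag}(1,\beta_1,\dots,\beta_{d+1})$, where
$$\beta_1=A^{-1},\qquad\beta_k=A^{-1}\varepsilon^{D-2^{d+1-k}}\quad(2\le k\le d+1).$$
The $\beta_k$ are nonincreasing, and
$$\frac{\beta_{k+1}^2}{\gamma\beta_k}=\frac1A\quad(2\le k\le d),\qquad\frac{\gamma}{\beta_{d+1}}=\frac\delta A.\tag{11}$$
Both condition numbers are at most $1/\gamma$, as required.

Fix $X=xy^{\mathrm T}\in\mathcal X$ and a nonzero $Z\in\mathcal N$. Let $\xi$ be column $0$ of $Z$ and let $\zeta^{\mathrm T}$ be its row $*$. Since $Z_{*0}=0$, we can write
$$Z=\xi y^{\mathrm T}+x\zeta^{\mathrm T}+R,$$
where $R$ vanishes on row $*$ and column $0$. Put $s=\|PRQ\|_F$ and $s_j=s/(\gamma\beta_j)$ for $j\ge1$. Then $|R_{ij}|\le s_j$, and the $s_j$ are nondecreasing.

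All the known forms vanish on $Z$. This gives $\zeta_1=\zeta_2=0$ and
$$\xi_k=\xi_0y_k+x_0\zeta_k+R_{0k}\qquad(1\le k\le d).\tag{12}$$
Let $a_k=x_k-x_0y_k$ be the data of $X$, so that $|a_k|\le2$. By (12), for $1\le k,l\le d$,
$$Z_{kl}-Z_{lk}=a_k\zeta_l-a_l\zeta_k+y_lR_{0k}-y_kR_{0l}+R_{kl}-R_{lk}.$$
The form $b_k$ now gives $4|\zeta_{k+1}|\le2|\zeta_k|+4s_k$. By induction, $|\zeta_{k+1}|\le2s_k$. The form $c$ gives
$$\delta|\xi_0|\le|\zeta_{d+1}|+|R_{0,d+1}|+|Z_{23}-Z_{32}|\le11s_{d+1}.$$
By (12), $|\xi_k|\le14s_{d+1}/\delta$ for all $k$. In particular $s>0$, because $Z\ne0$. Using (11), we obtain
$$|\langle Px,P\xi\rangle|+|\langle Qy,Q\zeta\rangle|\le\frac{14(d+1)+2d}{A}\,s\le0.21s .$$

The first coordinates of $Px$ and $Qy$ equal $1$, and their remaining parts have norm at most $\sqrt{d+1}/A\le0.01$. Hence $\frac12\le\lambda\le2$, and
$$|\langle B,PZQ\rangle|\le\lambda^{-1}|\langle Px,P\xi\rangle|+\lambda|\langle Qy,Q\zeta\rangle|+10^{-4}s<s/2 .$$
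The same bound on the remaining parts gives
$$\|\Pi_1PZQ\Pi_2\|_*\ge\|\Pi_1PRQ\Pi_2\|_F\ge0.98s .$$
Thus (3) is strict, and $X$ is recovered. □

### 5.4 | Coordinates Adapted to Arbitrary Weights

We turn to unstructured completion and drop the notation of Sections 5.1–5.3. A *constant* now depends only on $L,K,r$.

Given $P,Q$, select $r$ columns of $P$ that span a parallelepiped of maximal volume, and do the same for $Q$. Relabel the rows and columns of $X$ so that both selected index sets are $\{1,\dots,r\}$. We parameterize rank-$r$ matrices by triples $(E,C,F)$ with $C$ invertible:
$$X=UCV^{\mathrm T},\qquad U=\begin{bmatrix}I_r\\E\end{bmatrix},\qquad V=\begin{bmatrix}I_r\\F\end{bmatrix}.\tag{13}$$
The nullspace projectors of $T=PXQ^{\mathrm T}$ are
$$\Pi_U=I-PU(PU)^\dagger,\qquad\Pi_V=I-QV(QV)^\dagger.$$
Put $\Lambda=10\max(L,K)$. The next lemma rests on the maximal volume argument of Gu and Eisenstat [15].

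**Lemma 5.4.** *If $\|E\|\le1/\Lambda$, then*
$$\|(PU)^\dagger P\|\le\Lambda,\qquad\|\Pi_UP\|\le\Lambda\,\sigma_{\min}(PU).$$
*The same statement holds for $F,Q,V$.*

*Proof.* Write $P=[A\ \ AH+R]$, where $A$ has $r$ columns and $A^{\mathrm T}R=0$. Replacing column $k$ of $A$ by column $l$ of $AH+R$ multiplies the squared volume by
$$H_{kl}^2+\|Re_l\|^2\|e_k^{\mathrm T}A^\dagger\|^2.$$
This factor is at most $1$. Summing over $k,l$ gives $\|H\|\le L$ and $\|R\|\le L\sigma_{\min}(A)$.

Since $PU=A(I+HE)+RE$, we have $\sigma_{\min}(PU)\ge\sigma_{\min}(A)/2$. The matrix $W=(I+HE)^{-1}[I\ \ H]$ has norm at most $4L$, and
$$\|P-PUW\|=\|[0\ \ R]-REW\|\le3\|R\|\le6L\sigma_{\min}(PU).$$
Both claims follow, because $\Pi_UP=\Pi_U(P-PUW)$ and $(PU)^\dagger P=W+(PU)^\dagger(P-PUW)$. □

For $0<\tau\le1/(10\Lambda)$, let
$$\mathcal B=\{(E,C,F):\ \|E\|\le\tau,\ \|F\|\le\tau,\ \|C-I\|\le\tfrac12\}.$$
We call a triple optimal if its matrix (13) is optimal. If $\Omega$ is not $r$-sequential, then either the leading $r\times r$ block has a missing entry, or filling from this block stops early. In the first case we may relabel so that $(1,1)\notin\Omega$.

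**Lemma 5.5.** *Suppose that $(1,1)\notin\Omega$ and $(E,C,F)\in\mathcal B$. Put $g=(PU)^\dagger Pe_1$, $h=(QV)^\dagger Qe_1$, and $C'=C-2gh^{\mathrm T}$. Then the singular values of $C'$ lie in $[\frac1{20},2]$, and $(E,C,F)$ and $(E,C',F)$ are not both optimal.*

*Proof.* The first coordinate vector of $\mathbb R^L$ is within distance $\tau$ of the first column of $U$. Lemma 5.4 therefore gives
$$\|g-e_1\|\le\Lambda\tau\le0.1,\qquad\|\Pi_UPe_1\|\le0.1\,\sigma_{\min}(PU),$$
and likewise for $h$ and $Q$. Consequently, $\|C'-\operatorname{diag}(-1,1,\dots,1)\|\le0.92$. This proves the claim on singular values, and it shows that $\det C'<0<\det C$.

Let $T,T'$ be the two weighted matrices, and put $\sigma=\sigma_{\min}(PU)\sigma_{\min}(QV)$. Their polar factors $B,B'$ are isometries between the same two $r$-dimensional spaces, with opposite orientations. An orthogonal matrix of determinant $-1$ has eigenvalue $-1$, so $\|B-B'\|=2$. By Lemma 4.2,
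$$\langle B'-B,T'-T\rangle\ge2\sigma_r(T)\ge\sigma .$$
The left side equals $2(Pe_1)^{\mathrm T}(B-B')Qe_1$. If both triples were optimal, (3) with $Z=e_1e_1^{\mathrm T}$ would bound it by $0.04\sigma$, a contradiction. □

In the second case the leading block is known. Starting from its lines, repeatedly add any line that has at least $r$ known intersections with the lines already present. Let $\mathcal I,\mathcal J$ be the final sets of rows and columns. At least one line is left out.

A row $i\notin\mathcal I$ has fewer than $r$ known entries in the columns $\mathcal J$. Choose a unit vector $z_i\in\mathbb R^r$, as a Borel function of $F$, such that $Vz_i$ vanishes at these positions. Let $m_i$ agree with $Vz_i$ at all known positions of row $i$ and vanish elsewhere. Then $m_i$ is supported outside $\mathcal J$, and
$$\|m_i\|\le\tau,\qquad e_i(Vz_i-m_i)^{\mathrm T}\in\mathcal N.\tag{14}$$
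Define $h_i=z_i-(QV)^\dagger Qm_i$. It depends only on $F$, and $0.9\le\|h_i\|\le1.1$ by Lemma 5.4. For $j\notin\mathcal J$, the transposed construction gives a vector $g_j$ that depends only on $E$.

With $\mu=1/(6\Lambda)$, define the *row move* for $i\notin\mathcal I$ and the *column move* for $j\notin\mathcal J$ by
$$U\mapsto U+\mu e_ih_i^{\mathrm T}C^{-1},\qquad V\mapsto V+\mu e_jg_j^{\mathrm T}C^{-\mathrm T}.\tag{15}$$
Each move leaves the other two factors in (13) unchanged.

**Lemma 5.6.** *In the second case, suppose that a triple in $\mathcal B$ and its images under all the moves (15) are optimal. Then there are $i\notin\mathcal I$ and $j\notin\mathcal J$ with*
$$|h_i^{\mathrm T}C^{-1}g_j|\le72\Lambda^2\tau .\tag{16}$$

*Proof.* For $i\notin\mathcal I$ and $j\notin\mathcal J$, put $\alpha_i=\|\Pi_UPe_i\|$ and $\beta_j=\|\Pi_VQe_j\|$. These numbers are positive, since $i,j>r$. Let $\alpha,\beta$ be their respective maxima, with an empty maximum equal to zero.

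Fix $i\notin\mathcal I$, and mark quantities after its row move by a prime. Put $a=Pe_i$ and $w_i=QVh_i$. Then
$$T'=T+\mu aw_i^{\mathrm T},\qquad Q(Vz_i-m_i)=w_i-\Pi_VQm_i,$$
and $\|\Pi_VQm_i\|\le\|m_i\|_1\beta\le\Lambda\tau\beta$. Applying (3) to the direction (14) at both triples gives
$$|a^{\mathrm T}Bw_i|\le\alpha_i\Lambda\tau\beta,\qquad|a^{\mathrm T}B'w_i|\le\alpha_i'\Lambda\tau\beta.\tag{17}$$

We next compare $\alpha_i$ and $\alpha_i'$. The vector $k=\mu C^{-\mathrm T}h_i$ has norm at most $1/(2\Lambda)$, so Lemma 5.4 applies to $U'=U+e_ik^{\mathrm T}$. Thus $f=(PU')^\dagger a$ satisfies $|k^{\mathrm T}f|\le1/2$. Applying $\Pi_U$ to
$$a=PUf+(k^{\mathrm T}f)a+\Pi_{U'}a$$
gives $\alpha_i\le2\alpha_i'$.

Since $\Pi_{U'}B'=0$ and $\Pi_{U'}T=-\mu\Pi_{U'}aw_i^{\mathrm T}$, Lemma 4.2 yields
$$\mu a^{\mathrm T}(B'-B)w_i\ge\tfrac12\big\|\Pi_{U'}B|T|^{1/2}\big\|_F^2=\tfrac12\mu^2\alpha_i'^2\,w_i^{\mathrm T}|T|^\dagger w_i .$$
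By (17), the left side is at most $3\mu\alpha_i'\Lambda\tau\beta$. Dividing, and using $\alpha_i\le2\alpha_i'$ again, we obtain
$$\alpha_i\,w_i^{\mathrm T}|T|^\dagger w_i\le72\Lambda^2\tau\beta.\tag{18}$$
By symmetry, for $j\notin\mathcal J$ and $\tilde w_j=PUg_j$,
$$\beta_j\,\tilde w_j^{\mathrm T}|T^{\mathrm T}|^\dagger\tilde w_j\le72\Lambda^2\tau\alpha.\tag{19}$$

The left sides are positive. Since some line is left out, both a row and a column must be left out. Choose $i,j$ with $\alpha_i=\alpha$ and $\beta_j=\beta$, and multiply (18) by (19). The Cauchy–Schwarz inequality in the singular bases of $T$ then gives
$$(w_i^{\mathrm T}T^\dagger\tilde w_j)^2\le\big(w_i^{\mathrm T}|T|^\dagger w_i\big)\big(\tilde w_j^{\mathrm T}|T^{\mathrm T}|^\dagger\tilde w_j\big)\le(72\Lambda^2\tau)^2 .$$
Finally, $T^\dagger=((QV)^\dagger)^{\mathrm T}C^{-1}(PU)^\dagger$, so $w_i^{\mathrm T}T^\dagger\tilde w_j=h_i^{\mathrm T}C^{-1}g_j$. □

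### 5.5 | The Proof of the Second Theorem

*Proof of Theorem 3.3.* Part (a) is proved in Appendix A. For part (b), call a triple in $\mathcal B$ *regular* if (16) fails for all $i\notin\mathcal I$ and $j\notin\mathcal J$. In the first case of Section 5.4, call every triple in $\mathcal B$ regular.

For fixed $E,F$, irregularity confines $C^{-1}$ to at most $LK$ slabs of width $O(\tau)$. Inversion maps the compact ball $\|C-I\|\le1/2$ diffeomorphically onto its image. The irregular triples therefore occupy a fraction $O(\tau)$ of $\mathcal B$, uniformly in $P,Q$. Fix a constant $\tau>0$ for which this fraction is at most $1/2$.

Each map in Lemma 5.5 and in (15) translates one of $E,C,F$ by a function of the other two. By Fubini's theorem, it preserves volume. There are at most $L+K$ such maps. The set $\mathcal B$ and all its images lie in the compact set
$$\mathcal K=\{(E,C,F):\ \|E\|,\|F\|\le1,\ \|C\|\le2,\ \sigma_{\min}(C)\ge\tfrac1{20}\}.$$
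Let $\mathcal F$ be the set of nonoptimal triples in $\mathcal K$. By Lemmas 5.5 and 5.6, every regular triple lies in $\mathcal F$ or has an image in $\mathcal F$. Hence
$$\operatorname{vol}\mathcal F\ge\frac{\operatorname{vol}\mathcal B}{2(L+K+1)} .$$

It remains to pass from volume to probability. The Gaussian model is invariant under the relabeling in Section 5.4. If $A$ is the top $r\times r$ block of its left factor, then its two factors are, in the notation (13), $UA$ and $VC^{\mathrm T}A^{-\mathrm T}$. This is a smooth change of variables for invertible $A,C$. Integrating over $\|A-I\|\le1/2$ shows that the density of $(E,C,F)$ is bounded below on $\mathcal K$ by a positive constant. This proves (b).

If a family of weights recovered almost every $X$ for all small $\varepsilon$, its failure probability would tend to zero along any sequence $\varepsilon\to0$, by dominated convergence. Together with (a) and (b), this proves the last assertion. □

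## 6 | Examples

### 6.1 | Recovering the All-Ones Matrix

Take $\delta=1/32$ in Example 2.1. After multiplying $c$ by $32$, all coefficients of the known forms are integers of absolute value at most $33$. Theorem 3.1(a) shows that some diagonal scaling recovers the all-ones matrix. Theorem 3.1(b) gives the following bounds for every such scaling.

| Matrix size | $d$ | Lower bound on $\operatorname{cond}(P)$ |
|---|---|---|
| $7\times7$ | 5 | $2^{16}$ |
| $9\times9$ | 7 | $2^{64}$ |
| $13\times13$ | 11 | $2^{1024}$ |

The second bound exceeds the reciprocal of the unit roundoff in double precision. The third exceeds the largest finite double precision number. The recursion (2) solves the same instances directly.

### 6.2 | A Uniquely Completable Pattern That Is Not Sequential

Let $r\ge2$, and divide a $2r^2\times2r^2$ matrix into four equal blocks. Reveal both diagonal blocks and the diagonal of the upper right block. For $r=2$, this reveals 36 entries of an $8\times8$ matrix.

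Split the factors of a generic rank-$r$ matrix into halves $U_1,U_2$ and $V_1,V_2$. In any completion of rank at most $r$, the off-diagonal blocks are $U_1GV_2^{\mathrm T}$ and $U_2G^{-1}V_1^{\mathrm T}$ for an invertible $G$. The $r^2$ additional entries give linear equations for $G$ whose coefficient matrices are $r^2$ generic rank-one matrices. These form a basis of $\mathbb R^{r\times r}$, so $G=I$. The minimal rank completion is therefore almost surely unique.

However, every known $r\times r$ submatrix lies within a diagonal block. Every line outside that block has at most one known intersection with its lines. The pattern is thus not $r$-sequential. By Theorem 3.3, no data-independent family of weights extends the guarantee of [4] to it.

### 6.3 | Random Patterns

Fix $r\ge2$, and reveal each entry of an $L\times L$ matrix independently with probability $p$. We use the standard first-moment count for contagious sets in random graphs; see [16].

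The first $t\ge2r$ lines of a sequential ordering contain at least $r(t-r)$ known entries. Choose these lines, the initial block, and $r$ earlier neighbors for each remaining line. The union bound gives
$$\Pr(\Omega\text{ is }r\text{-sequential})\le(2eL/t)^t\,t^{2r}\,t^{rt}\,p^{r(t-r)} .$$
Take $t=\lceil2r\log L\rceil$ and $p^r\le(2e^2Lt^{r-1})^{-1}$. The right side is then at most $L^{-r}(\log L)^{O(1)}$.

Thus, with high probability, even $L^{2-1/r}/\log L$ expected observations do not allow a data-independent family of weights to recover almost every rank-$r$ matrix. By comparison, $L(\log L)^{O(1)}$ observations suffice without weights for recovery with high probability [1].

## 7 | Conclusion

Uniqueness of the minimal rank completion is not enough to support the scaling method of [4]. For unstructured real matrices, its almost-everywhere guarantee extends exactly to the sequential patterns, and dense data-independent weights add no further patterns. For general affine structures, successful weights can exist and still require a doubly exponential condition number, even for a stable rank-one problem. The structure used for this bound was designed for the purpose. Whether the same growth occurs for Hankel or Sylvester structures is not settled here.

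## Appendix A

### Stability of the Running Example

*Proof of Lemma 2.3.* Let $\Delta$ denote differences between the two instances. We have $|\Delta y_1|\le e$ and $|a_k|\le2$. The first formula in (2) gives $4|\Delta y_{k+1}|\le5e+2|\Delta y_k|$, so $\|\Delta y\|_\infty\le3e$. From
$$c=x_0(1+\delta-y_{d+1})+a_2y_3-a_3y_2$$
we obtain $\delta|\Delta x_0|\le e+3e+7e+7e=18e$. The last formula in (2) gives $\|\Delta x\|_\infty\le22e/\delta$. Hence $\|\Delta X\|_\infty\le25e/\delta$. □

### Scaling for Sequential Patterns

*Proof of Theorem 3.3(a).* Almost surely, all $r\times r$ submatrices of $U$ and $V$ are invertible. Fix such factors, with rows $u_i^{\mathrm T}$ and $v_j^{\mathrm T}$. Implied constants below depend only on $U,V,\Omega$.

Let $\mathcal I_0,\mathcal J_0$ be the initial rows and columns. For a nonzero $Z\in\mathcal N$, put
$$\Xi=Z_{:,\mathcal J_0}V_{\mathcal J_0}^{-\mathrm T},\qquad\Theta^{\mathrm T}=U_{\mathcal I_0}^{-1}Z_{\mathcal I_0,:},\qquad R=Z-\Xi V^{\mathrm T}-U\Theta^{\mathrm T}.$$
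Since $Z$ vanishes on the initial block, the rows $\xi_i^{\mathrm T}$ of $\Xi$ vanish for $i\in\mathcal I_0$, and the rows $\theta_j^{\mathrm T}$ of $\Theta$ vanish for $j\in\mathcal J_0$. Also, $R$ vanishes on all initial lines. Put $s=\|PRQ\|_F$.

A later row $i$ has known entries in $r$ earlier columns $j$, each with $Q_{jj}\ge P_{ii}/\varepsilon$. At these entries,
$$\xi_i^{\mathrm T}v_j=-u_i^{\mathrm T}\theta_j-R_{ij},\qquad P_{ii}^2|R_{ij}|\le\varepsilon s .$$
The corresponding $v_j$ form a basis. The same argument applies to later columns. Induction along the ordering therefore gives
$$P_{ii}^2\|\xi_i\|=O(\varepsilon s),\qquad Q_{jj}^2\|\theta_j\|=O(\varepsilon s).\tag{A1}$$
In particular $s>0$, because $Z\ne0$.

The singular values of $PU$ and $QV$ stay bounded above and away from zero as $\varepsilon\to0$. Thus $B=PU\Gamma(QV)^{\mathrm T}$ with $\|\Gamma\|=O(1)$. By (A1), both $U^{\mathrm T}P^2\Xi$ and $V^{\mathrm T}Q^2\Theta$ have norm $O(\varepsilon s)$. Moreover, orthonormal bases of the column spaces of $PU$ and $QV$ have entries $O(\varepsilon)$ outside the initial indices. Consequently,
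$$|\langle B,PZQ\rangle|=O(\varepsilon s),\qquad\|\Pi_1PZQ\Pi_2\|_*\ge\|\Pi_1PRQ\Pi_2\|_F\ge(1-O(\varepsilon))s .$$
For small $\varepsilon$, inequality (3) is strict for all nonzero $Z\in\mathcal N$, and Lemma 4.1 applies. □
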